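# Displacement-Reversing Extensions of DPO under Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference optimization often lowers the probability of the preferred response. Pipano et al. (2026) observed that under DPO such a winner almost always keeps falling, while under their $f$-DPO loss SquaredPO it usually turns around. We ask which generating functions $f$ bring displaced winners back. With noisy Bradley–Terry labels, SGD drifts slowly along the minimizers of the loss, and we determine the direction of this drift. For linearized policies, our first contribution is a necessary and sufficient condition on $f$ for the drift to restore the best response of every prompt, at each level of overlap between winner and loser gradients. The strongest possible guarantee holds exactly when $tf''(t)$ is strictly decreasing and log-convex in $\log t$ on $(0,1)$. Our second contribution concerns existing losses. SquaredPO is restoring precisely up to overlap $1/2$, DPO has no drift, and $\chi$PO can drive every in-sample probability to zero. Finally, we propose SinhPO. For pairs with equal gradient norms, its drift raises the winner and lowers the loser by the same explicit factor, without a penalty term.

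## 1 Introduction

Direct preference optimization (DPO) aligns a language model by fitting the Bradley–Terry (BT) model to rewards that are read off the policy (Rafailov et al., 2023). Replacing its KL regularizer by an $f$-divergence gives the $f$-DPO losses (Wang et al., 2024). These losses see only reward differences, so they allow a winner and its loser to lose probability together. This is known as *likelihood displacement* (Razin et al., 2025).

Pipano et al. (2026) extended $f$-DPO to nonconvex $f$ and proposed SquaredPO, generated by $f(t)=\frac12(\log t)^2$. They also tracked individual winners. Of those that fell in the first epoch, 99.63% fell in each of the next three epochs under DPO, against 4.21% under SquaredPO. Their theory concerns optimal solutions and does not cover this reversal. We therefore ask: once a winner has been displaced, what can bring it back, and for which $f$ does this happen?

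Our first contribution is an exact answer for SGD with noisy labels and linearized policies. Label noise is known to move SGD toward flatter minimizers (Blanc et al., 2020; Li et al., 2022). We show that whether this motion undoes displacement is decided by one function, $-1-tf'''(t)/f''(t)$. The characterization allows any finite dataset and arbitrary interference between prompts. Its sufficiency part extends to nonlinear policies of small curvature.

Our second contribution is to find where existing losses end up. SquaredPO always lifts winners to a floor that does not depend on how far they fell. On orthogonal pairs, under mild conditions, it multiplies each winner's reference probability by exactly $e$, the inflection point of its generator. In contrast, $\chi$PO (Huang et al., 2025) drifts toward total displacement.

We finally introduce SinhPO, a loss with the strongest possible guarantee. For it we identify the limit of SGD from every initialization, and show that SGD stays near this limit for exponentially many steps.

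## 2 Preliminaries

**Data.** There are finitely many prompts $x$. Each has a finite set $S_x$ of at least two in-sample responses, with distinct rewards $r_y$, and a connected graph of comparisons on $S_x$. We treat the sets $S_x$ as disjoint and write $N=\sum_x|S_x|$. The best response in $S_x$ is $y_x^*$. A comparison is written $i=(w,l)$ with $r_w>r_l$. It is drawn with probability $\nu_i>0$, and its label $Y\in\{0,1\}$ equals $1$ with probability $p_i=\sigma(r_w-r_l)$, where $\sigma$ is the sigmoid. One example is a dataset with one pair per prompt whose labels are flipped afresh with a fixed probability in $(0,\frac12)$.

**Policies.** The log-ratios $z_y(\theta)=\log\frac{\pi_\theta(y\mid x)}{\pi_{\rm ref}(y\mid x)}$ are smooth in $\theta$. We call $g_y=\nabla z_y$ the *scores* and denote their $N\times N$ Gram matrix by $K$. An instance is *linearized* if $z_y=\langle g_y,\theta\rangle$ for fixed, linearly independent scores. In that case we take $\theta\in\mathbb R^N$, since training never leaves their span, and $\lambda>0$ denotes the least eigenvalue of $K$. Theorem 2 treats nonlinear policies, including normalized softmax policies.

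**Generators.** Throughout, $f$ is smooth on $(0,\infty)$ and DPO-inducing, that is, $f'(0^+)=-\infty$ (Pipano et al., 2026). We also assume that $f''>0$ on $(0,1]$, that $f'\ge f'(1)$ on $[1,\infty)$, and that $f''$ has at most one zero. This covers every function in Table 1, including the nonconvex one. With $t=e^z$, set

$$\varphi(z)=f'(t),\qquad h(z)=\varphi'(z)=tf''(t),\qquad \kappa(z)=-\frac{h'(z)}{h(z)}=-1-\frac{tf'''(t)}{f''(t)} .$$

We abbreviate $h_y=h(z_y)$ and $\kappa_y=\kappa(z_y)$.

**Training.** The margin of comparison $i$ is $M_i=\varphi(z_w)-\varphi(z_l)$. For $\beta>0$, the expected $f$-DPO loss is

$$L(\theta)=-\sum_i\nu_i\big[p_i\log\sigma(\beta M_i)+(1-p_i)\log\sigma(-\beta M_i)\big].$$

SGD with step size $\eta$ draws an independent pair $(i,Y)$ at each step and sets

$$\theta_{k+1}=\theta_k+\eta\beta\big(Y-\sigma(\beta M_i(\theta_k))\big)\nabla M_i(\theta_k).$$

Let $\Gamma=\{\theta:\beta M_i=r_w-r_l\text{ for all }i\}$. When nonempty, this is the set of global minimizers of $L$. In a linearized instance it has one free coordinate per prompt, along which all probabilities of that prompt can be sent to zero.

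Our assumptions on $f$ give the following ordering on $\Gamma$:

$$z_{y_x^*}<0\quad\Longrightarrow\quad z_l<z_w\le z_{y_x^*}\ \text{ for every comparison at }x. \tag{1}$$

Indeed, $\varphi(z_y)$ is ordered like $r_y$, the function $\varphi$ increases on $(-\infty,0]$, and $\varphi\ge\varphi(0)$ on $[0,\infty)$.

## 3 $f$-DPO with Stochastic Gradients

### 3.1 What *Moves* a Displaced Winner?

Pipano et al. (2026) suggest that SquaredPO recovers because a falling winner receives a larger effective $\beta$. In the simplest setting, this effect alone never produces a recovery.

**Proposition 1** (Proof in Appendix A.1). *Suppose $\kappa>0$ on $(-\infty,0)$, as holds for SquaredPO. Run gradient flow on $L$ from $\theta=0$, in a linearized instance with one comparison. Once $z_w$ is negative, it decreases forever.*

Discrete steps add a second effect. Suppose for a moment that the scores are orthonormal and $h>0$, and let $F'=1/h$. A step changes $(z_w,z_l)$ by a multiple of $(h_w,-h_l)$, so it preserves $F(z_w)+F(z_l)$ to first order. The Taylor remainder is governed by $F''=\kappa/h$. Where $\kappa>0$, the step therefore raises this sum whichever label was drawn. Noisy labels keep such steps coming after the loss has converged.

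To treat general scores, define on $\Gamma$ the *sharpness*

$$R=\operatorname{tr}\nabla^2L=\sum_i c_i\,|h_wg_w-h_lg_l|^2,\qquad c_i=\beta^2\nu_ip_i(1-p_i). \tag{2}$$

Where $K\succ0$, the set $\Gamma$ is a manifold (Lemma 3). A *slow flow* is a solution of $\bar\theta'(\tau)=-\frac14\nabla_\Gamma R$, and we write $R_0=R(\bar\theta(0))$. In a linearized instance it exists for all time (Lemma 4). The next lemma is a quantitative form of the label-noise limit of Li et al. (2022).

**Lemma 1** (Proof in Appendix A.2). *Fix $T<\infty$ and a compact subset of $\Gamma$ whose slow flows exist on $[0,T]$ with $K\succ0$. There are $c,C>0$ such that the following holds for all small $\eta>0$ and $\delta\ge0$. If $\bar\theta$ is one of these flows and $|\theta_0-\bar\theta(0)|\le\delta$, then with probability at least $1-\exp(-c\eta^{-1/5})$,*

$$|\theta_k-\bar\theta(k\eta^2)|\le C(\delta+\eta^{1/5})\qquad\text{for all }k\le T/\eta^2,$$

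*and $\operatorname{dist}(\theta_k,\Gamma)\le C\eta^{2/5}$ for $\eta^{-6/5}\le k\le T/\eta^2$.*

### 3.2 Which $f$-s Bring It *Back*?

Define the *overlap* of a comparison by $\gamma_i=\langle g_w,g_l\rangle/|g_l|^2$. The condition $\gamma_i\le1$ says that the DPO direction $g_w-g_l$ does not raise the loser. By Cauchy–Schwarz, it holds for every pair whose own DPO step lowers the winner.

**Definition 1.** Let $\gamma>0$. We call $f$ *$\gamma$-restoring* if, for every linearized instance with overlaps at most $\gamma$, every $\theta_0\in\Gamma$, every prompt $x$ and every $\varepsilon>0$,

$$\lim_{\tau\to\infty}\ \limsup_{\eta\to0}\ \mathbb P\Big(z_{y_x^*}\big(\theta_{\lfloor\tau/\eta^2\rfloor}\big)<-\varepsilon\Big)=0 .$$

In words, however displaced the minimizer that training has reached, further SGD returns each best response to at least its reference probability. Inner products between scores of different prompts are unrestricted. By Lemma 1, the definition is equivalent to $\liminf_{\tau\to\infty}z_{y_x^*}\ge0$ along every slow flow of these instances.

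**Theorem 1** (Proof in Appendix A.5). *A function $f$ is $\gamma$-restoring if and only if*

$$\kappa(z')\ \ge\ \gamma\,\kappa(z)\ >\ 0\qquad\text{for all }z'\le z<0. \tag{3}$$

*In particular, no $f$ is $\gamma$-restoring for $\gamma>1$, and $f$ is $1$-restoring if and only if $h$ is strictly decreasing and log-convex on $(-\infty,0)$.*

| Loss | $f(t)$ | $h$ | $\kappa$ | Restoring for |
|---|---|---|---|---|
| DPO | $t\log t$ | $1$ | $0$ | no $\gamma$ |
| $\chi$PO | $\frac12(t-1)^2+t\log t$ | $1+t$ | $-\frac t{1+t}$ | no $\gamma$ |
| Jensen–Shannon | $t\log t-(t+1)\log\frac{t+1}2$ | $\frac1{1+t}$ | $\frac t{1+t}$ | no $\gamma$ |
| SquaredPO | $\frac12(\log t)^2$ | $\frac{1-\log t}t$ | $1+\frac1{1-\log t}$ | $\gamma\le\frac12$ |
| Reverse KL | $-\log t$ | $\frac1t$ | $1$ | $\gamma\le1$ |
| Jeffreys | $(t-1)\log t$ | $1+\frac1t$ | $\frac1{1+t}$ | $\gamma\le1$ |
| SinhPO (§4) | $\frac14(t^2-1)-\frac12\log t$ | $\frac12(t+\frac1t)$ | $\frac{1-t^2}{1+t^2}$ | $\gamma\le1$ |

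*Table 1: Theorem 1 applied to several generators. The last column is exact.*

The theorem can ignore interference because (2) contains no inner product between different prompts. Interference bends the path of the slow flow, but leaves the function being minimized unchanged. The next lemma differentiates that function in the direction that raises all implicit rewards of one prompt equally.

**Lemma 2** (Proof in Appendix A.3). *Let $\theta\in\Gamma$ satisfy $K\succeq\lambda I$ and $\|\nabla^2z_y\|\le\delta$ for all $y$. Let $x$ be a prompt with $h_y>0$ on $S_x$. Let $v$ be the shortest vector with $\langle g_y,v\rangle=1/h_y$ on $S_x$ and $\langle g_y,v\rangle=0$ at other prompts. Then $v$ is tangent to $\Gamma$, and*

$$\Big|\partial_vR+2\sum_{i\text{ at }x}c_iD_i\Big|\le\delta\sqrt{8/\lambda}\;R\,|v|,$$

*where*

$$\begin{aligned}D_i&=\langle h_wg_w-h_lg_l,\ \kappa_wg_w-\kappa_lg_l\rangle\\&=h_w\kappa_w|g_w-\gamma_ig_l|^2+(h_l-\gamma_ih_w)(\kappa_l-\gamma_i\kappa_w)|g_l|^2.\end{aligned} \tag{4}$$

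Since the lemma allows curvature, it also yields a guarantee for nonlinear policies, with an explicit time bound.

**Theorem 2** (Proof in Appendix A.4). *Let $f$ satisfy (3). Fix $\varepsilon,\lambda>0$ and put*

$$b=2\,(\min_ic_i)\,\lambda^{3/2}N^{-1/2}f''(1)^2\,\gamma\,\kappa(-\varepsilon).$$

*Consider any smooth policy and a slow flow on $[0,T)$, with $T\le\infty$. Suppose that along the flow $K\succeq\lambda I$, all overlaps are at most $\gamma$, and $\|\nabla^2z_y\|\le b\sqrt\lambda/(6R_0)$ for all $y$. Then the total time during which some prompt has $z_{y_x^*}\le-\varepsilon$ is at most $16R_0/b^2$. If $T=\infty$ and the scores stay bounded, then $\liminf_{\tau\to\infty} z_{y_x^*}\ge-\varepsilon$ for every $x$.*

For example, take a tabular softmax policy whose largest probability is $m$. Then $\|\nabla^2z_y\|\le m$, and each entry of $K-I$ is at most $2m$ in absolute value. By Lemma 4, $m$ grows by a factor of at most $\exp\sqrt{TR_0}$ up to time $T$. For given $R_0$ and finite $T$, the hypotheses thus hold with $\lambda=\frac12$ whenever the starting policy is diffuse enough.

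**A note on the minimum of $f$.** Pipano et al. (2026) call $f$ displacement-resistant when $\arg\min f\ge1$. Replacing $f$ by $f(t)-f'(1)(t-1)$ leaves the loss unchanged and puts a global minimum at $1$ for every generator considered here. Condition (3) is unaffected by this replacement, so it is a property of the loss itself.

### 3.3 Where Do Existing Losses *End Up*?

For DPO in a linearized instance, $R$ is constant and the slow flow does not move. SquaredPO and $\chi$PO behave in opposite ways.

**Theorem 3** (Proof in Appendix A.6). *Consider SquaredPO in a linearized instance.*

1. *Whatever the overlaps, every slow flow satisfies $\liminf_{\tau\to\infty} z_{y_x^*}\ge\zeta_x$. The floor $\zeta_x\in\mathbb R$ depends only on $\beta$ and on the rewards and scores at $x$.*
2. *Suppose each prompt has one comparison, with $\langle g_w,g_l\rangle=0$, $|g_w|\le6|g_l|$ and $r_w-r_l\ge\beta/e$. Then along every slow flow, $\pi_\theta(w\mid x)/\pi_{\rm ref}(w\mid x)\to e$ for every winner.*

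The second part gives nonconvexity a concrete role. At $t=e$ we have $f''=0$, so the winner's score drops out of the gradient noise. The limit does not depend on the strength of the preference.

**Theorem 4** (Proof in Appendix A.7). *Consider $\chi$PO in a linearized instance with $\langle g_w,g_l\rangle\le|g_w|^2$ for every comparison. Along every slow flow, $z_y\to-\infty$ for all in-sample $y$. Consequently, for every initialization $\theta_0$, including the reference policy, and every $B>0$,*

$$\lim_{\tau\to\infty}\ \liminf_{\eta\to0}\ \mathbb P\Big(\max_yz_y\big(\theta_{\lfloor\tau/\eta^2\rfloor}\big)<-B\Big)=1 .$$

The hypothesis says that no pair's own DPO step lowers its winner, so the collapse occurs on data that look benign to first order. The location of $\arg\min f$ suggests that $\chi$PO displaces less than DPO (Pipano et al., 2026, Appendix A). On the time scale $\eta^{-2}$, this order is reversed.

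## 4 SinhPO

A $1$-restoring loss pushes winners up, but it need not stop. For reverse KL with overlaps at most $1$, (4) is positive everywhere, so raising a winner together with its loser always reduces sharpness. To obtain a resting point, we choose $h(z)=\cosh z$. Its generator is $f(t)=\frac14(t^2-1)-\frac12\log t$, a mixture of $\chi^2$ and reverse KL, and its loss is

$$\mathcal L_{\rm SinhPO}=\mathbb E\left[-\log\sigma\left(\beta\sinh\log\frac{\pi_\theta(y_w\mid x)}{\pi_{\rm ref}(y_w\mid x)}-\beta\sinh\log\frac{\pi_\theta(y_l\mid x)}{\pi_{\rm ref}(y_l\mid x)}\right)\right].$$

Here $y_w$ and $y_l$ are the chosen and rejected responses under the sampled label. SinhPO is $1$-restoring by Theorem 1. For pairs with equal score norms we can say exactly where it goes.

**Theorem 5** (Proof in Appendix A.8). *Consider SinhPO in a linearized instance where each prompt has one comparison and $|g_w|=|g_l|$. For every $\theta_0$ and $\varepsilon>0$, there are $T,c>0$ such that the following holds for all small $\eta$. With probability at least $1-\exp(-c\eta^{-1/5})$, every pair satisfies*

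$$\Big|z_w(\theta_k)-\operatorname{arsinh}\frac{r_w-r_l}{2\beta}\Big|\le\varepsilon,\qquad \Big|z_l(\theta_k)+\operatorname{arsinh}\frac{r_w-r_l}{2\beta}\Big|\le\varepsilon$$

*at all steps $T/\eta^2\le k\le\exp(c\eta^{-1/5})$.*

Every winner ends above its reference probability and every loser below it. The limit depends neither on the initialization nor on any angle between scores. It satisfies $z_w+z_l=0$, the logarithmic constraint that C2-DPO imposes through a weighted penalty (Asadi et al., 2025).

## 5 Related Work

The $f$-DPO family is due to Wang et al. (2024). Our starting point is Pipano et al. (2026), who give a necessary condition for resisting displacement and leave sufficiency and optimizer effects open. Asadi et al. (2025) point out that the DPO loss leaves the common level of a pair undetermined. They and Xiao et al. (2024) fix this level with additional loss terms. Huang et al. (2025) prove statistical guarantees for minimizers of the $\chi$PO loss over a fixed policy class. Theorem 4 concerns which minimizer SGD selects in an overparameterized model, and does not conflict with them.

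Razin et al. (2025), Yuan et al. (2025) and Chen et al. (2026) analyze displacement through first-order dynamics. In particular, Chen et al. characterize the gradient weights that momentarily preserve the winner and suppress the loser. These dynamics vanish on $\Gamma$, where our analysis begins. Luo et al. (2026) reduce displacement by adding explicit sharpness-aware minimization to DPO, whereas we keep plain SGD and vary $f$.

Sharpness reduction by label noise was established by Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022), the last building on Katzenberger (1991). The slow flow and the projection idea behind Lemma 1 are theirs. We include a proof to obtain the tail bound needed for Theorem 5. The argument with $F$ in §3.1 follows the idea of broken conservation laws in Kunin et al. (2021). To our knowledge, the direction and limits of this drift for $f$-DPO have not been determined before.

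## 6 Conclusion

We characterized the generators for which SGD with noisy preferences reverses likelihood displacement. The condition gives SquaredPO a sharp overlap threshold of $1/2$ and leads to SinhPO, whose limit is explicit. The same drift makes $\chi$PO collapse. The analysis also makes a testable prediction. Replacing sampled labels by the soft labels $p_i$ keeps $L$ unchanged but makes every update vanish on $\Gamma$, so it removes the recovery.

**Limitations.** Our results assume small constant steps, persistent label noise and linearly independent scores. The exact characterization is for linearized policies; for nonlinear ones we prove only sufficiency, under a curvature bound. The experiments of Pipano et al. (2026) use fixed labels and AdamW. We have thus proved a mechanism for recovery, but not that it causes the recovery in their runs. We have not evaluated SinhPO empirically.

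## Appendix A: Proofs

### A.1 Proof of Proposition 1

The flow is $\dot\theta=\omega\nabla M$ with $\omega=\beta(p-\sigma(\beta M))$. Initially $\omega>0$. Every point with $\omega=0$ is an equilibrium, so $\omega$ stays positive. As $\nabla M(0)\ne0$, we have $M>0$ at all positive times. Hence $z_w<0$ implies $z_l<0$.

Write $A=|g_w|^2$, $B=|g_l|^2$ and $C=\langle g_w,g_l\rangle$. Then $\dot z_w=\omega q$, where $q=h_wA-h_lC$. If $z_w<0$ and $q=0$, then $C>0$ and

$$\dot z_l=\omega h_l\,(C^2/A-B)<0,\qquad \dot q=-C\,h'(z_l)\,\dot z_l<0 .$$

So once $z_w$ and $q$ are both negative, $q$ cannot return to zero. If $z_w<0$ at some time, the mean value theorem on the interval since its last zero gives an earlier time at which both are negative. ∎

### A.2 Proof of Lemma 1

Let $U$ be a small compact neighborhood of the union of the flows, and let $P$ be the nearest-point projection onto $\Gamma$. Put $d=|\theta-P(\theta)|$ and $E=L-\min L$. By Lemma 3, we may choose $U$ so that, on a neighborhood of it, $P$ is smooth and $E\asymp d^2\asymp|\nabla L|^2$. Write a step as $\theta-\eta\xi$, where $\xi$ is bounded on $U$ and has mean $\nabla L$. All estimates below hold up to and including the first exit from $U$.

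*Step 1: distance to $\Gamma$.* Taylor's theorem gives $E_{k+1}\le E_k-\eta\langle\nabla L,\xi\rangle+C\eta^2$. For a small fixed $a>0$, Hoeffding's lemma gives $\mathbb E\,e^{-a\langle\nabla L,\xi\rangle}\le e^{-a|\nabla L|^2/2}$. Thus $W_k=e^{aE_k/\eta}$ satisfies

$$\mathbb E[W_{k+1}\mid\theta_k]\le e^{C\eta}\,W_k^{1-c\eta}.$$

Set $W_k=0$ after the exit. Jensen's inequality and induction give $\log\mathbb EW_k\le(1-c\eta)^kaE_0/\eta+C$. By Markov's inequality and a union bound, outside an event of probability $C\eta^{-2}e^{-a\eta^{-1/5}}$,

$$E_k\le(1-c\eta)^kE_0+\eta^{4/5}\qquad(k\le T/\eta^2). \tag{5}$$

In particular, $d_k\le C\eta^{2/5}$ for $k\ge k_0=\lceil\eta^{-6/5}\rceil$.

*Step 2: the first $k_0$ steps.* By (5), $\eta\sum_{k<k_0}|\nabla L(\theta_k)|\le C(\delta+\eta^{1/5})$. The martingale part of $\theta_k$ has increments $O(\eta)$. By Azuma's inequality, it stays below $\eta^{1/5}$ up to step $k_0$, except with probability $Ce^{-c\eta^{-2/5}}$. Since $k_0\eta^2=O(\eta^{4/5})$, the claimed bound holds for $k\le k_0$.

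*Step 3: a corrected projection.* Write $\theta=p+n$ with $p=P(\theta)$. Let $H=\nabla^2L(p)$, and let $\Pi$ be the tangent projector at $p$. We have $DP=\Pi+O(d)$, $\nabla L=Hn+O(d^2)$ and $\Pi H=0$. Therefore

$$DP\,\nabla L=B_p(n,n)+O(d^3)$$

for a vector-valued symmetric bilinear form $B_p$ on the normal space, smooth in $p$. Since $H$ is positive definite on that space, we can define

$$Q_p(n,n')=\int_0^\infty B_p(e^{-sH}n,e^{-sH}n')\,ds,\qquad\Psi(\theta)=p-Q_p(n,n).$$

Then $2Q_p(n,Hn)=B_p(n,n)$. The derivatives of $p$ and $n$ along $\nabla L$ are $O(d^2)$ and $Hn+O(d^2)$, respectively. Hence $D\Psi\,\nabla L=O(d^3)$. Also $D\Psi=\Pi$ on $\Gamma$.

For each coordinate $j$, the Laplacian of $\langle\nabla\Psi_j,\nabla L\rangle$ must vanish on $\Gamma$. There $\nabla L=0$ and $\Delta L=R$, so

$$2\operatorname{tr}(\nabla^2\Psi_j\,H)=-\langle\nabla\Psi_j,\nabla\Delta L\rangle=-(\nabla_\Gamma R)_j. \tag{6}$$

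*Step 4: the remaining steps.* Let $p_k=P(\theta_k)$ and suppose $d_k\le C\eta^{2/5}$. Lemma 3 gives $\mathbb E\,\xi\xi^\top=H+O(d_k)$ and $D\Psi\,\xi=O(d_k)$. A second-order expansion and (6) give

$$\mathbb E[\Psi(\theta_{k+1})-\Psi(\theta_k)\mid\theta_k]=-\tfrac{\eta^2}4\nabla_\Gamma R(p_k)+O(\eta d_k^3+\eta^2d_k+\eta^3).$$

The error is $O(\eta^{11/5})$, and the increments of $\Psi$ are $O(\eta^{7/5})$. Start their martingale part at $k_0$ and stop it when the bound on $d_k$ fails. By Azuma's inequality, it stays below $\eta^{1/5}$, except with probability $Ce^{-c\eta^{-2/5}}$. Since $\Psi(\theta_k)=p_k+O(\eta^{4/5})$, we obtain

$$p_k=p_{k_0}-\frac{\eta^2}4\sum_{j=k_0}^{k-1}\nabla_\Gamma R(p_j)+O(\eta^{1/5}).$$

Grönwall's inequality yields $|\theta_k-\bar\theta(k\eta^2)|\le C(\delta+\eta^{1/5})$. For small $\delta$ and $\eta$, this bound also rules out an exit from $U$. ∎

### A.3 Proof of Lemma 2

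We have $\partial_v\varphi(z_y)=1$ on $S_x$ and $0$ elsewhere. All margins thus have zero derivative, so $v$ is tangent by Lemma 3. Likewise, $\partial_vh_y=-\kappa_y$ on $S_x$ and $0$ elsewhere. Differentiating (2),

$$\partial_vR=-2\sum_{i\text{ at }x}c_iD_i+2\sum_ic_i\big\langle\nabla M_i,(h_w\nabla^2z_w-h_l\nabla^2z_l)v\big\rangle .$$

Since $|\nabla M_i|^2\ge\lambda(h_w^2+h_l^2)$, we have $|h_w|+|h_l|\le\sqrt{2/\lambda}\,|\nabla M_i|$. This bounds the last term by $\delta\sqrt{8/\lambda}\,R|v|$. The second line of (4) holds because $g_w-\gamma_ig_l$ is orthogonal to $g_l$. ∎

### A.4 Proof of Theorem 2

Taking $z'=z$ in (3) shows that $\gamma\le1$. Suppose $z_*:=z_{y_x^*}\le-\varepsilon$, and write $h_*,\kappa_*$ for the values at $z_*$. By (3), $h$ decreases on $(-\infty,0)$. By (1), every comparison at $x$ therefore satisfies

$$h_l\ge h_w\ge\gamma_ih_w,\qquad\kappa_l\ge\gamma\kappa_w\ge\gamma_i\kappa_w .$$

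As $|g_w-\gamma_ig_l|^2\ge\lambda$, (4) gives $D_i\ge\lambda h_w\kappa_w>0$. At least one of these comparisons has winner $y_x^*$. Moreover, $|v|^2\le\lambda^{-1}\sum_{y\in S_x}h_y^{-2}\le N/(\lambda h_*^2)$. With $\delta=\max_y\|\nabla^2z_y\|$, Lemma 2 and $R\le R_0$ give

$$|\nabla_\Gamma R|\ge2(\min_ic_i)\lambda^{3/2}N^{-1/2}h_*^2\kappa_*-\delta\sqrt{8/\lambda}\,R_0. \tag{7}$$

Now $h_*\ge f''(1)$ and $\kappa_*\ge\gamma\kappa(-\varepsilon)$, so the right side is at least $b-\sqrt8\,b/6\ge b/2$. Lemma 4 gives both conclusions. ∎

### A.5 Proof of Theorem 1

$\Longleftarrow$: In a linearized instance, Theorem 2 applies with $T=\infty$ for every $\varepsilon>0$.

$\Longrightarrow$: Choose any $z_l<z_w<0$, $a\le\gamma$ and $n>0$. Consider a single comparison with $g_l=(1,0)$, $g_w=(a,n)$ and $r_w-r_l=\beta(\varphi(z_w)-\varphi(z_l))$. Its overlap is $a$. Start at the point of $\Gamma$ with the chosen log-ratios.

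By (1), the winner's log-ratio is a coordinate on the part of $\Gamma$ where it is negative. By Lemma 2, it obeys a scalar autonomous equation whose right side is a positive multiple of $D$. If $D\le0$ initially, it never exceeds its initial value, and $f$ is not $\gamma$-restoring. Hence, for all our choices,

$$h_w\kappa_wn^2+(h_l-ah_w)(\kappa_l-a\kappa_w)>0. \tag{8}$$

Letting $n\to\infty$ gives $\kappa\ge0$ on $(-\infty,0)$. Letting $n\to0$ gives

$$(h_l-ah_w)(\kappa_l-a\kappa_w)\ge0\qquad\text{for all }a\le\gamma. \tag{9}$$

Suppose $\kappa_l=0$. Then (8) with $a=0$ forces $\kappa_w>0$, and a small $a>0$ violates (9). Thus $\kappa>0$ on $(-\infty,0)$, and so $h_l>h_w$. If $\gamma\le1$, taking $a=\gamma$ in (9) proves (3).

Suppose finally that $\gamma>1$. Every point of $(-\infty,0)$ has a neighborhood in which $h_l/h_w<\gamma$ for all $z_l<z_w$. The quadratic in (9) is nonnegative on both sides of its root $a=h_l/h_w$, so this root is double. That is, $\kappa_l/h_l=\kappa_w/h_w$. Hence $(1/h)'=\kappa/h$ is locally constant, and so equals a positive constant on $(-\infty,0)$. Then $1/h$ is negative far to the left, a contradiction. ∎

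### A.6 Proof of Theorem 3

Here $\varphi(z)=ze^{-z}$, $h(z)=(1-z)e^{-z}$ and $h'(z)=(z-2)e^{-z}$.

*Part 1.* On $(-\infty,0)$ we have $dh/d\varphi=-\kappa\in(-2,-1)$. When $z_{y_x^*}<0$, every comparison at $x$ thus satisfies $0\le h_l-h_w\le2(r_w-r_l)/\beta$. As $z_{y_x^*}\to-\infty$, we have $h_w\to\infty$, so $h_l/h_w\to1$. Also $\kappa_l/\kappa_w\to1$. The first line of (4) gives

$$D_i/(h_w\kappa_w)\to|g_w-g_l|^2 .$$

Choose $\zeta_x<0$ so that $D_i\ge\frac12h_w\kappa_w|g_w-g_l|^2$ for all pairs at $x$ whenever $z_{y_x^*}\le\zeta_x$. This choice involves only $\beta$ and the rewards and scores at $x$. It implies $D_i\ge\lambda h_w\kappa_w$, so (7) holds with $\delta=0$ and $h_*,\kappa_*\ge1$. Lemma 4 gives the claim.

*Part 2.* Since $\varphi\le1/e$, the reward gap forces $z_l\le0$ on $\Gamma$. Hence $z_l$ is a smooth function of $z_w\in\mathbb R$, with derivative $h_w/h_l$, and the winners' log-ratios are global coordinates on $\Gamma$. In them, $R=\sum_xR_x(z_w)$ with

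$$R_x=c_i\big(|g_w|^2h_w^2+|g_l|^2h_l^2\big),\qquad R_x'=2c_ih_w\big[|g_w|^2h'(z_w)+|g_l|^2h'(z_l)\big].$$

We have $h'\le e^{-3}$ everywhere and $h'(z_l)\le-2$. As $36e^{-3}<2$, the bracket is negative. So $R_x'$ has the sign of $z_w-1$, with a simple zero at $1$.

Next, $|h_w|\le h_l$. This follows from monotonicity when $z_w\le1$, and from $|h_w|\le e^{-2}$ otherwise. Each coordinate vector therefore has length at most $\sqrt{2/\lambda}$, and $|\nabla_\Gamma R|\ge\sqrt{\lambda/2}\,|R_x'|$. By Lemma 4, $z_w$ has no finite accumulation point other than $1$. It thus tends to $1$, $+\infty$ or $-\infty$. The last case is excluded by $R\le R_0$.

Let $A$ be the set of prompts with limit $1$, and let $R_\infty=\lim_{\tau\to\infty}R$. For $x\notin A$, the term $R_x$ is eventually below its limit, since $R_x$ increases on $[1,\infty)$. For large $\tau$ we get

$$0\le R-R_\infty\le\sum_{x\in A}\big(R_x(z_w)-R_x(1)\big)\le C|\nabla_\Gamma R|^2 .$$

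If $R=R_\infty$ at some time, the flow is constant from then on. Otherwise $-\frac d{d\tau}\sqrt{R-R_\infty}\ge|\bar\theta'|/(2\sqrt C)$. In both cases the flow has finite length, so no coordinate tends to $+\infty$. ∎

### A.7 Proof of Theorem 4

Here $\varphi(z)=z+e^z$ is an increasing bijection of $\mathbb R$, $h=1+e^z$ and $\kappa=-\sigma(z)$. On $\Gamma$, the value $z_{y_x^*}$ continuously determines all log-ratios at $x$ and is the largest of them. Write $g_l=ag_w+n$ with $n\perp g_w$. Then $a\le1$ and $n\ne0$, so

$$-D_i=h_l\,\sigma(z_l)|n|^2+(h_w-ah_l)\big(\sigma(z_w)-a\sigma(z_l)\big)|g_w|^2>0 .$$

By Lemma 2, $\partial_vR/|v|$ is a positive continuous function of $z_{y_x^*}$ alone. Applying Lemma 4 to compact intervals shows that $z_{y_x^*}\to\pm\infty$. The bound $(\min_ic_i)\lambda\,h(z_{y_x^*})^2\le R\le R_0$ excludes $+\infty$. The statement about SGD follows from Lemmas 5 and 1. ∎

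### A.8 Proof of Theorem 5

Here $\varphi=\sinh$, $h=\cosh$ and $\kappa=-\tanh$. The vectors $g_\pm=(g_w\pm g_l)/2$ are nonzero and orthogonal, so

$$\begin{aligned}-D_i={}&(\cosh z_w-\cosh z_l)(\tanh z_w-\tanh z_l)|g_+|^2\\&+(\cosh z_w+\cosh z_l)(\tanh z_w+\tanh z_l)|g_-|^2 .\end{aligned}$$

On $\Gamma$ we have $z_w>z_l$, so both terms have the sign of $z_w+z_l$. By Lemma 2, a critical point of $R$ satisfies $z_w=-z_l$ for every pair. Together with $\beta M_i=r_w-r_l$, this determines the point $\theta^*$ whose log-ratios appear in the theorem.

Since $R\ge\lambda\sum_ic_i(h_w^2+h_l^2)$, the sublevel sets $\Gamma_a=\{\theta\in\Gamma:R\le R(\theta^*)+a\}$ are compact. Hence $\theta^*$ is the unique minimizer of $R$ and attracts every slow flow.

After rescaling $\varepsilon$, it suffices to keep $|\theta_k-\theta^*|\le\varepsilon$. Choose $a>0$ so that $\Gamma_a$ lies within $\varepsilon/2$ of $\theta^*$. By compactness and strict descent, the time-one map of the slow flow sends $\Gamma_a$ into $\Gamma_{a'}$ for some $0<a'<a$.

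Fix a small $\delta>0$ and start SGD within $\delta$ of $\Gamma_a$. By Lemma 1, except with probability $\exp(-c_1\eta^{-1/5})$, it stays within $\varepsilon$ of $\theta^*$ for $\lfloor\eta^{-2}\rfloor$ steps. At the last of these steps, the nearest point of $\Gamma$ is at distance $O(\eta^{2/5})$. That point is within $O(\delta+\eta^{1/5})$ of $\Gamma_{a'}$, so it lies in $\Gamma_a$. The block thus ends within $\delta$ of $\Gamma_a$, and the argument can be repeated.

From an arbitrary $\theta_0$, Lemma 5 brings SGD as close as we wish to a point of $\Gamma$. The slow flow from that point enters $\Gamma_{a'}$ in finite time. By Lemma 1, SGD comes within $\delta$ of $\Gamma_a$ in at most $T/\eta^2$ steps, with a failure probability of the same form. A union bound over $\exp(c\eta^{-1/5})$ blocks, with $c$ small enough, completes the proof. ∎

## Appendix B: Technical Lemmas

**Lemma 3.** *Near a point of $\Gamma$ with $K\succ0$, the set $\Gamma$ is a smooth manifold whose normal space is spanned by the $\nabla M_i$. On $\Gamma$, every stochastic gradient $\xi$ is normal, and*

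$$\mathbb E\,\xi\xi^\top=\nabla^2L=\sum_ic_i\nabla M_i\nabla M_i^\top .$$

*In particular, (2) holds and $\nabla^2L$ is positive definite on the normal space.*

*Proof.* Choose a spanning tree at each prompt. Every margin and its target are the same signed sum of tree margins and tree targets, so the tree equations define $\Gamma$.

Suppose $\sum_i\alpha_i\nabla M_i=0$ over tree edges. This reads $\sum_ya_yh_yg_y=0$, where $a_y$ is the signed sum of the $\alpha_i$ at $y$. Independence of the scores gives $a_yh_y=0$. The log-ratios at a prompt are distinct on $\Gamma$, so at most one $h_y$ per prompt vanishes. As $\sum_{y\in S_x}a_y=0$, all $a_y$ vanish. Removing leaves one at a time gives $\alpha=0$, and the implicit function theorem applies.

On $\Gamma$ we have $\xi=-\beta(Y-p_i)\nabla M_i$ and $\mathbb E(Y-p_i)^2=p_i(1-p_i)$. The $i$-th term of $L$, as a function of $M_i$, has first derivative $0$ and second derivative $c_i$ there. The identities follow. ∎

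**Lemma 4.** *Let $\bar\theta$ be a slow flow on $[0,T)$, and let $b>0$.*

1. *We have $|\bar\theta(\tau)-\bar\theta(\tau')|^2\le R_0|\tau-\tau'|/4$. In a linearized instance, the flow extends to all $\tau\ge0$.*
2. *The times with $|\nabla_\Gamma R|\ge b$ have measure at most $4R_0/b^2$.*
3. *Suppose $T=\infty$, $g_y$ stays bounded, and $|\nabla_\Gamma R|\ge b$ whenever $z_y$ lies in an interval $I$. Then no interior point of $I$ is an accumulation point of $z_y$ as $\tau\to\infty$. If $I=(-\infty,\zeta]$, then $\liminf z_y\ge\zeta$.*

*Proof.* Since $R\ge0$ and $\frac d{d\tau}R=-\frac14|\nabla_\Gamma R|^2$, we have $\int|\nabla_\Gamma R|^2\le4R_0$. This gives part 2, and Cauchy–Schwarz gives the bound in part 1. The flow therefore has a limit at any finite endpoint. In a linearized instance $\Gamma$ is a manifold that is closed in $\mathbb R^N$, so the flow continues from that limit.

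For part 3, let $\mathcal T=\{\tau:z_y\in I\}$, which has finite measure. On $\mathcal T$ we have $|z_y'|\le|g_y||\nabla_\Gamma R|^2/(4b)$, so $\int_{\mathcal T}|z_y'|<\infty$. An interior accumulation point would force infinitely many trips from near that point to the outside of $I$. Each trip adds a fixed amount to this integral, which is impossible.

If $I=(-\infty,\zeta]$, then $z_y$ eventually avoids any given $\zeta'<\zeta$. It cannot remain below $\zeta'$, since $\mathcal T$ has finite measure, so it remains above. ∎

**Lemma 5.** *Suppose the instance is linearized and $h\ge1$ on $\mathbb R$. For every $\theta_0$ there is $\theta_\infty\in\Gamma$ with the following property. For each $\delta>0$ there are $s,c>0$ such that $\mathbb P(|\theta_{\lfloor s/\eta\rfloor}-\theta_\infty|>\delta)\le e^{-c/\eta}$ for all small $\eta$.*

*Proof.* View $L$ as a function of the vector $u=(\varphi(z_y))_y$. It is convex and invariant under adding a constant at any one prompt. On a sublevel set the margins are bounded, because $0<p_i<1$. The Hessian there is a graph Laplacian with weights bounded below, so $L$ is strongly convex modulo these constants. Hence $|\nabla_uL|^2\ge c_0E$ on $\{L\le L(\theta_0)\}$, where $E=L-\min L$.

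Since $\nabla_\theta L=\sum_y(\partial L/\partial u_y)h_yg_y$ and $h\ge1$, we get $|\nabla_\theta L|^2\ge\lambda c_0E$. Along gradient flow, $E$ thus decays exponentially and $-\frac d{ds}\sqrt E\ge\frac12\sqrt{\lambda c_0}\,|\dot\theta|$. The flow has finite length and converges to some $\theta_\infty\in\Gamma$.

Choose a time $s$ at which the flow is within $\delta/2$ of $\theta_\infty$. Stop SGD when it leaves a compact neighborhood of this path. Over $\lfloor s/\eta\rfloor$ steps, its martingale part has increments $O(\eta)$. By Azuma's inequality, that part exceeds any fixed tolerance with probability at most $e^{-c/\eta}$. For a small enough tolerance, Grönwall's inequality keeps SGD within $\delta/2$ of the flow and inside the neighborhood. ∎
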